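# The cost of statistical independence in smooth population codes

Claude

*Autonomous unpublished manuscript*

**The efficient coding hypothesis asks that the components of a sensory code be statistically independent. Stringer et al. showed that the principal component variances $\lambda_n$ of a smooth code for a $d$-dimensional stimulus decay faster than $n^{-1-2/d}$, using only that the components are uncorrelated. Here, we ask what independence adds. We consider stimuli with a smooth positive density on a closed connected manifold of dimension $d\ge4$, and call a code smooth if its expected squared derivative is finite. We prove that if a smooth code is any linear mixture of sources that are independent four at a time, its power-law exponent is at least $1+2/(d-2)$. The bound is sharp: every larger exponent occurs in a code whose principal components are independent $d$ at a time. For $d\ge5$, the spectra of smooth codes with four-wise independent principal components are exactly those with $\sum_n\lambda_n^{1-2/d}<\infty$. In these dimensions, a mixture of four-wise independent sources with exponent below $1+4/d$ must also have very sparse sources and an unbounded derivative.**

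## Introduction

A long-standing proposal holds that sensory systems recode their inputs into statistically independent features [2]. Independent component analysis (ICA) seeks such features by linear unmixing [3]. Applied to natural images, it yields filters resembling those of visual cortex [4], although linear filter responses retain higher-order dependencies [5].

Stringer et al. [1] identified a competing constraint. They found that the eigenspectrum of visual cortical responses follows a power law $n^{-\alpha}$, and proved that a smooth code requires $\alpha>1+2/d$. This excludes independent components of equal variance. But independence survives any change of gains, so independent components can have any spectrum. It is therefore natural to ask whether a smooth code with a near-critical power law could consist of independent components.

Later work has re-estimated the cortical spectrum [6], studied its optimality [7], and related spectra to fractal dimension for general kernels [8]. We know of no bound that takes independence into account. The closest results concern finite sample spaces. There, $n$ nonconstant four-wise independent variables need order $n^2$ sample points, because their centered pairwise products are orthogonal [9, 10], and rare events can need more [11]. The same idea limits sets of Fourier modes with bounded fourth moments [12]. Independent continuous functions also arise from space-filling curves [13], but these are not smooth.

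Here, we determine the critical exponent for every order of independence from 4 to $d$. Counting sample points would suggest an exponent of at least $1+4/d$, growing with the order. Instead, the exponent is $1+2/(d-2)$ for all these orders.

## Power law and independence

We call a code *smooth* if its expected squared derivative is finite, as in theorem 5 of Ref. [1]. We call it *$k$-factorial* if its responses have the form

$$\phi(s)=\mathbb E\phi+\sum_j a_jz_j(s),$$

where any $k$ of the scalar sources $z_j$ are mutually independent. The population vectors $a_j$ need not be orthogonal, and the sources need not be smooth. The critical exponent of a class of smooth codes is the infimum of the power-law exponents that occur in it.

| Class of smooth codes | Critical exponent |
|---|---|
| All codes | $1+2/d$ (Ref. [1]) |
| 2-factorial, on a flat torus with $d\ge2$ | $1+2/d$ (example 1) |
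| $k$-factorial, $4\le k\le d$ | $1+2/(d-2)$ (theorems 1 and 2) |

A heuristic shows where the new exponent comes from. Take $n$ components of unit variance, each active on a fraction $q\ll1/n$ of stimuli. Each needs a receptive field of volume $q$, which contributes at least $q^{-2/d}$ to the expected squared derivative. Independence also requires each pair to be active together on a region of volume $q^2$. These regions cannot be merged, as that would make triple coincidences too frequent. The total cost is at least of order

$$nq^{-2/d}+n^2q^{1-4/d}.$$

The terms balance at $q=n^{-d/(d-2)}$, where both equal $n^{1+2/(d-2)}$.

## Power law and tuning width

Define the tuning width $w$ of a component as its standard deviation divided by its root-mean-square slope. Uncorrelated components can have widths $w_n$ of order $n^{-1/d}$, as if each occupied a volume $w_n^d$. For $d\ge5$, we show that four-wise independent components must instead satisfy

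$$\sum_n w_n^{d-2}\le C$$

(theorem 3). The quantity $w^{d-2}$ is proportional to the electrostatic capacity of a ball of radius $w$, which also governs the "crushed ice" problem of spectral theory [14]. This inequality leads to the exact criterion $\sum_n\lambda_n^{1-2/d}<\infty$ for four-wise independent principal components (corollary 3.1).

## Power law and sparseness

For $d\ge5$, a smooth 4-factorial code can have $\alpha<1+4/d$ only by being sparse. At least half the variance of its first $n$ whitened components must then come from sources concentrated on a fraction of stimuli much smaller than $1/n$ (corollary 1.1). Its derivative must also be unbounded (corollary 1.2). The codes we construct have bounded responses and at most $d$ active components per stimulus. They are locally Lipschitz except at a single stimulus, where they are discontinuous.

## Discussion

Stringer et al. reported $\alpha=1.65$ for a four-dimensional image ensemble. This is above their bound of 1.5, but below our bound of 2. If that power law persists, and the ensemble and code meet our assumptions, then no linear unmixing of the responses yields four-wise independent sources. Their eight-dimensional exponent, 1.49, is above our bound of 1.33 and essentially at the value 1.5 below which sparseness is forced. These comparisons are only indicative, since the theorems are asymptotic and the estimation of cortical spectra is debated [6].

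Sparseness is usually introduced as an objective, or as a property of natural images [15]. Here it follows from smoothness, independence and slow spectral decay, even for uniformly distributed stimuli.

We have not determined the critical exponent for three-wise independence. For $d\ge3$ it lies between $1+2/d$ and $1+2/(d-2)$. We also do not know whether everywhere continuous codes approach our threshold, or whether $1+4/d$ is sharp for Lipschitz codes.

# Supplementary Discussion

## 1. Smoothness and independence

### 1.1 Setting

Stimuli are drawn from a smooth positive probability density on a closed connected Riemannian manifold $S$ of dimension $d$. Positive constants $c,C$ may change between lines. In the lemmas and in theorem 3, they depend only on this ensemble. We write $\beta=1-2/d$.

For a function $f$ from $S$ to a separable Hilbert space, let $\mathcal D(f)=\mathbb E|\nabla f|^2$, with derivatives in the weak sense. A square-integrable $f$ is *smooth* if $\mathcal D(f)<\infty$. If a smooth code has covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and unit-variance principal components $v_n(s)$, then

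$$\mathcal D(\phi)=\sum_n\lambda_n\mathcal D(v_n).\tag{1}$$

In a $k$-factorial code, we normalize the sources to mean 0 and variance 1, so that $\sum_j\|a_j\|^2<\infty$. No higher moments are assumed.

For $d\ge3$, we use three standard inequalities [16, 17].

**Poincaré.** $\mathcal D(f)\ge c\operatorname{Var}f$.

**Sobolev.** If a smooth scalar function $u$ vanishes with probability at least $1/2$, then for all $a>0$,

$$\mathcal D(u)\ge c\,a^2\,\mathbb P(|u|\ge a)^\beta.\tag{2}$$

**Maximal inequality.** There is a radius $\rho_0>0$ with the following property. For every smooth $\psi:S\to\mathbb R^n$ there is a function $G$ with $\mathbb EG^2\le C\mathcal D(\psi)$ such that, for almost every $s$ and all $\rho\le\rho_0$,

$$\mathbb E_{s'}\big[\,|\psi(s')-\psi(s)|\ \big|\ s'\in B(s,\rho)\big]\le\rho\,G(s).\tag{3}$$

Here $G$ is a multiple of the Hardy–Littlewood maximal function of $|\nabla\psi|$, and the constants do not depend on $n$.

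### 1.2 Why consider orders between four and $d$?

**Example 1.** Pairwise independence costs nothing. On the flat torus with $d\ge2$, choose one primitive integer vector on each rational line through the origin. Listed by length, these vectors satisfy $|k_n|=O(n^{1/d})$. For $m\ne n$, the pair $(k_m\cdot s,\,k_n\cdot s)$ is uniform modulo 1. The coordinates $n^{-\alpha/2}\sqrt2\cos(2\pi k_n\cdot s)$ are therefore pairwise independent. By (1), they form a smooth code whenever $\alpha>1+2/d$.

**Remark.** At the other extreme, a standard argument shows that $d+1$ nonconstant smooth functions cannot be independent. They are jointly Lipschitz on each of countably many sets that cover almost all of $S$ [17]. Their joint law is thus carried by a Lebesgue null subset of $\mathbb R^{d+1}$. However, a gradient vanishes almost everywhere on the preimage of a null set (Ref. [18], theorem 6.19). Each marginal law therefore has a nonzero absolutely continuous part, and so does their product.

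## 2. Independence implies faster decay

### 2.1 Dispersed responses require a large derivative

We first show that a code is expensive if it scatters a set of stimuli among many distinct responses. The estimate remains useful when that set is very small.

**Lemma 1.** *Let $d\ge3$, and let $\psi:S\to\mathbb R^n$ be smooth with $\mathbb E\psi\psi^\top=I$. Let $r,m>0$. Suppose $|\psi|\ge\max(r,3)$ on an event $A$, and*

$$\mathbb P(A\cap\{|\psi-y|\le r\})\le m\quad\text{for all }y\in\mathbb R^n.$$

*Then $\mathbb P(A)\le C\,\mathcal D(\psi)\,r^{-2}m^{2/d}$.*

*Proof.* We may assume $m\le1$. Put $\rho=\rho_0m^{1/d}$, so that balls of radius $\rho$ have probability at least $cm$. Call $s$ *regular* if the left side of (3) is at most $r/8$. By Chebyshev's inequality for $G$, the irregular stimuli have probability at most $C\mathcal D(\psi)\rho^2/r^2$, which is of the required size.

Choose a maximal family of regular stimuli $s_a\in A$ whose responses $y_a=\psi(s_a)$ are pairwise more than $r$ apart. Let $K$ be its size. By maximality, the regular part of $A$ has probability at most $Km$.

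Set $u_a=(r/2-|\psi-y_a|)_+$. By regularity, $u_a\ge r/4$ on at least half of $B(s_a,\rho)$. Where $u_a>0$, the projection of $\psi$ on the direction of $y_a$ exceeds $|y_a|/2\ge3/2$. This has probability at most $4/9$. Thus (2) gives $\mathcal D(u_a)\ge cr^2m^\beta$.

The sets $\{u_a>0\}$ are disjoint, and $|\nabla u_a|\le|\nabla\psi|\,\mathbf 1_{u_a>0}$. Hence $Kcr^2m^\beta\le\mathcal D(\psi)$, which gives the required bound on $Km$. ∎

### 2.2 Coincidences between sources are dispersed

For the rest of section 2, let $d\ge4$. Consider a smooth function

$$\psi=\sum_jb_jz_j,\qquad b_j\in\mathbb R^n,\qquad\sum_jb_jb_j^\top=I,\tag{4}$$

with normalized four-wise independent sources $z_j$. Any $n$ unit-variance principal components of a smooth 4-factorial code have this form. We assume that $n$ exceeds a sufficiently large absolute constant.

Note that $|b_j|\le1$ and $\sum_j|b_j|^2=n$. Write $\mathcal D=\mathcal D(\psi)$, so that $\mathcal D\ge cn$ by the Poincaré inequality. Define

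$$X_j=b_jz_j,\qquad \xi_j=|X_j|^2,\qquad \Xi=\sum_j\xi_j,\qquad \eta_j=\langle X_j,\psi-X_j\rangle,$$

and the random quadratic form

$$Y(y)=\langle\psi,y\rangle^2-\sum_j\langle X_j,y\rangle^2.$$

The products $z_iz_j$ with $i<j$ are orthonormal. Each of $Y(y)$, $|\psi|^2-\Xi$ and $\eta_j$ is a linear combination of them. Since $\sum_j\langle b_j,y\rangle^2=|y|^2$ and $\sum_{i,j}\langle b_i,b_j\rangle^2=n$, we obtain

$$\mathbb EY(y)^2\le2|y|^4,\qquad \mathbb E(|\psi|^2-\Xi)^2\le2n,\qquad \mathbb E\sum_j\eta_j^2\le n.\tag{5}$$

For infinitely many sources, these follow from finite sums by Fatou's lemma.

Fix $\epsilon=1/128$. The following event says that activity of squared size about $t$ is shared between at least two sources:

$$A_t=\Big\{\Xi\le4t,\ \ \sum_{i\ne j}\xi_i\xi_j\ge\epsilon t^2\Big\}.$$

**Lemma 2.** *For $t\ge n$, $\ \mathbb P(A_t)\le Cnt^{-2}+C\mathcal Dt^{-1-4/d}$.*

*Proof.* Put $\delta=\epsilon/34$. Let $A'$ be the part of $A_t$ on which $\big||\psi|^2-\Xi\big|\le\delta t$ and $\sum_j\eta_j^2\le\delta^2t^2$. By (5), $\mathbb P(A_t\setminus A')\le Cnt^{-2}$.

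On $A'$ we have $(\sum_j\xi_j^2)^{1/2}\le\Xi\le4t$, so

$$Y(\psi)=|\psi|^4-\sum_j(\xi_j+\eta_j)^2\ \ge\ \Xi^2-\sum_j\xi_j^2-17\delta t^2\ \ge\ \epsilon t^2/2.$$

Also $|\psi|^2\le5t$. As a difference of two positive semidefinite forms, $Y$ has operator norm at most $\max(|\psi|^2,\Xi)\le5t$.

Put $r=\epsilon\sqrt t/100$ and fix $y$. If $A'$ occurs and $|\psi-y|\le r$, then $|y|^2\le6t$ and

$$Y(y)\ge Y(\psi)-5t\cdot r\cdot5\sqrt t\ge\epsilon t^2/4.$$

Chebyshev's inequality and (5) therefore give

$$\mathbb P(A'\cap\{|\psi-y|\le r\})\le Ct^{-2}\quad\text{for all }y.\tag{6}$$

Finally, $|\psi|^4\ge Y(\psi)\ge\epsilon t^2/2$ on $A'$, so $|\psi|\ge\max(r,3)$ there. Lemma 1 with $m=Ct^{-2}$ completes the proof. ∎

### 2.3 Variance at each response amplitude

We next divide the total variance according to the size of the sources' contributions. Let $t$ run over $n,2n,4n,\dots$. Put $L_n=[0,n]$, and $L_t=(t/2,t]$ for $t>n$. Define

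$$V_t=\sum_j\mathbb E[\xi_j;\ \xi_j\in L_t],\qquad\text{so that}\qquad\sum_tV_t=n.$$

Small contributions are limited by the cost of their coincidences, and large ones by the cost of narrow receptive fields. The second of these bounds is related to the Lieb–Thirring inequality [19].

**Lemma 3.** *For all these $t$,*

$$V_t\le\tfrac n8\,\mathbf 1_{t=n}+C\mathcal D^{1/2}t^{1/2-2/d}.\tag{7}$$

*For $t>n$, we also have*

$$V_t\le C\mathcal Dt^{-2/d}.\tag{8}$$

*Proof.* Let $\xi_j'=\xi_j\mathbf 1_{\xi_j\in L_t}$ and $Z=\sum_{i\ne j}\xi_i'\xi_j'$. Since $\mathbb E\xi_j'\le1$, we have $\mathbb EZ\ge V_t^2-V_t$.

If $\xi_i'\xi_j'>0$ and $\Xi>4t$, then $\sum_{l\ne i,j}\xi_l>2n$. Three-wise independence thus gives

$$\mathbb E[\xi_i'\xi_j';\ \Xi>4t]\le\frac1{2n}\,\mathbb E\Big[\xi_i'\xi_j'\sum_{l\ne i,j}\xi_l\Big]\le\frac12\,\mathbb E\xi_i'\xi_j'.$$

Hence $\mathbb E[Z;\ \Xi\le4t]\ge(V_t^2-V_t)/2$.

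On $\{\Xi\le4t\}$ we have $Z\le16t^2$, and $Z<\epsilon t^2$ unless $A_t$ occurs. When $t>n$, a nonzero $Z$ exceeds $t^2/2$, so $Z<\epsilon t^2$ forces $Z=0$. Thus

$$V_t^2-V_t\le2\epsilon n^2\,\mathbf 1_{t=n}+32t^2\,\mathbb P(A_t),$$

and consequently

$$V_t\le1+\tfrac n8\,\mathbf 1_{t=n}+Ct\,\mathbb P(A_t)^{1/2}.\tag{9}$$

Lemma 2 now gives (7). The terms $1$ and $\sqrt n$ are absorbed because $\mathcal D\ge cn$ and $d\ge4$.

For (8), the same argument with one index gives $\mathbb E[\sum_j\xi_j';\ \Xi\le4t]\ge V_t/2$. Using (5),

$$V_t\le8t\,\mathbb P(\Xi>t/2)\le8t\,\mathbb P(|\psi|^2\ge t/4)+Cn/t.$$

Apply lemma 1 to $A=\{|\psi|^2\ge t/4\}$, with $r=\sqrt t/8$. Any ball of radius $r$ that meets $\psi(A)$ lies in a half-space at distance $\sqrt t/4$ from the origin, so we may take $m=16/t$. This gives $\mathbb P(A)\le C\mathcal Dt^{-1-2/d}$, and (8) follows. ∎

### 2.4 Implications for the eigenspectrum

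We can now prove the lower bound on the exponent.

**Theorem 1.** *Let $\phi$ be a smooth 4-factorial code. If $d\ge5$, then $\lambda_n=o(n^{-1-2/(d-2)})$. If $d=4$, then $\lambda_n=O(n^{-2}\log^2n)$.*

*Proof.* Take any $\psi$ as in (4). Sum (7) over $t\le\max(n,\mathcal D)$, and (8) over larger $t$. Recall that $\max(n,\mathcal D)\le C\mathcal D$.

For $d\ge5$ both sums are geometric, so $7n/8\le C\mathcal D^{1-2/d}$. That is,

$$\mathcal D(\psi)\ge cn^{d/(d-2)}.$$

For $d=4$, the first sum has $O(\log(2+\mathcal D))$ terms of size $C\mathcal D^{1/2}$. This gives $\mathcal D(\psi)\ge cn^2/\log^2n$.

If $\lambda_{2n}>0$, apply these bounds to $\psi=(v_{n+1},\dots,v_{2n})$. By (1),

$$\lambda_{2n}\mathcal D(\psi)\le\sum_{i>n}\lambda_i\mathcal D(v_i)\longrightarrow0.$$

Both claims follow, since the eigenvalues are non-increasing. ∎

The same estimates describe the codes that come close to this bound.

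**Corollary 1.1.** *Let $d\ge5$, and let $\phi$ be smooth and 4-factorial with $\lambda_n\ge cn^{-\alpha}$, where $\alpha<1+4/d$. Fix $1<\gamma<(2-\alpha)d/(d-4)$. For large $n$, at least half the total variance of $(v_1,\dots,v_n)$ comes from sources that each have more than half their variance on a set of probability at most $n^{-\gamma}$.*

*Proof.* For $\psi=(v_1,\dots,v_n)$, equation (1) gives $\mathcal D=O(n^\alpha)$. Since $\xi_j\le z_j^2$, summing (7) over $t\le2n^\gamma$ yields

$$\sum_j|b_j|^2\,\mathbb E[z_j^2;\ z_j^2\le n^\gamma]\le\frac n8+O\big(n^{\alpha/2+\gamma(d-4)/(2d)}\big)\le\frac n4.$$

The sources with $\mathbb E[z_j^2;\ z_j^2\le n^\gamma]\ge1/2$ thus have total weight $\sum|b_j|^2\le n/2$. Every other source has more than half its variance on $\{z_j^2>n^\gamma\}$, a set of probability at most $n^{-\gamma}$. ∎

**Corollary 1.2.** *If $d\ge4$ and $\phi$ is Lipschitz and 4-factorial, then $\lambda_n=O(n^{-1-4/d})$.*

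*Proof.* If $\phi$ is $L$-Lipschitz and $\lambda_n>0$, then $\psi=(v_1,\dots,v_n)$ is $\Lambda$-Lipschitz with $\Lambda^2=L^2/\lambda_n$. We must show $\Lambda^2\ge cn^{1+4/d}$, so we may assume $\Lambda^2\le n^2$.

The set $\psi(S)$ is covered by $C(1+\Lambda/r)^d$ balls of radius $r$. Using this with (6), in place of lemma 1, gives

$$t^2\,\mathbb P(A_t)\le Cn+C(\Lambda^2/t)^{d/2}.$$

Sum (9) over $t\le n^d$. By (8), larger $t$ contribute $O(1)$, because $\mathcal D\le d\Lambda^2\le dn^2$. Therefore

$$7n/8\le C\sqrt n\log n+C(\Lambda^2/n)^{d/4},$$

which proves the claim for large $n$. ∎

## 3. Codes that reach the threshold

We now build a code that gives each possible coincidence a small region of its own.

**Theorem 2.** *Let $d\ge3$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ satisfy $\sum_n\lambda_n^{1-2/d}<\infty$. There is a bounded smooth code with exactly this eigenspectrum whose principal components are $d$-wise independent. At most $d$ components are nonzero at any stimulus, and the code is locally Lipschitz except at one point.*

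*Proof.* We first need $d$ independent Lipschitz functions that vanish on the boundary of a cube. Let $x$ be uniform on $[-1,1]^d$, and put $\rho=\max_i|x_i|$. Then $\rho^d$ is uniform on $[0,1]$ and independent of $x/\rho$. The tent map $T(u)=2\min(u,1-u)$ preserves the uniform distribution. Hence $\tilde x=T(\rho^d)^{1/d}\,x/\rho$ is again uniform on the cube, and the functions

$$H_i(x)=\tilde x_i|\tilde x_i|^{d-1}=2\min(1,\rho^{-d}-1)\,x_i|x_i|^{d-1},\qquad i=1,\dots,d,$$

are independent. They share a symmetric law $\nu$ of variance $1/(2d+1)$. The last expression shows that they are Lipschitz and vanish on the boundary.

Next we choose the volumes of the regions. Put $q_n=\tau\lambda_n$ for a small $\tau>0$, and write $Q=\sum_nq_n$ and $q_J=\prod_{j\in J}q_j$. Throughout, $I$ and $J$ are nonempty sets of at most $d$ positive integers. Define, by downward recursion on $|J|$,

$$p_J=q_J-\sum_{I\supsetneq J}p_I.$$

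If $Q\le\log2$, induction gives $0\le p_J\le q_J$, because $\sum_{I\supsetneq J}q_I\le q_J(e^Q-1)$. Moreover,

$$\sum_{I\supseteq J}p_I=q_J,\qquad\sum_Ip_I\le e^Q-1.\tag{10}$$

Choose a cube in a smooth chart in which $\mathbb P$ is Lebesgue measure. Such a chart is obtained by replacing one coordinate with the integral of the density along it. For small $\tau$, we can place inside this cube non-overlapping cubes $R_I$ of volumes $p_I$. To do so, enlarge each to a dyadic size, which multiplies its volume by at most $2^d$. Then lay them down consecutively in dyadic order, largest first. They accumulate at only one point.

On $R_I$, let the functions $(f_i)_{i\in I}$ be $H_1,\dots,H_{|I|}$, with their argument rescaled to that cube. Set $f_i=0$ everywhere else.

By (10), the events $E_i=\bigcup_{I\ni i}R_I$ have probabilities $q_i$ and are $d$-wise independent. Given the cube containing $s$, the active values are independent with law $\nu$. Thus $(f_i)$ has the same law as $(\mathbf 1_{E_i}W_i)$, where the $W_i$ have law $\nu$ and are independent of each other and of the events. The $f_i$ are therefore $d$-wise independent, with mean 0 and variance $q_i/(2d+1)$.

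The restriction of $f=(f_i)$ to $R_I$, extended by zero, is Lipschitz with constant $Cp_I^{-1/d}$. These pieces do not overlap, and their contributions to $\mathcal D$ sum to at most

$$C\sum_Ip_I^\beta\le C\prod_n(1+q_n^\beta)<\infty.$$

Their sum thus converges in the Sobolev norm, so $f$ is smooth. The code $\phi=\sqrt{(2d+1)/\tau}\;f$ has all the stated properties. ∎

For $\lambda_n=n^{-\alpha}$, the hypothesis reads $\alpha>1+2/(d-2)$. Together with theorem 1, this establishes the critical exponent for $4\le k\le d$.

The code can also be written as a neural population in the sense of Ref. [1]. Let each cell respond with $\sum_n\pm\phi_n(s)$, using independent random signs. The responses are uniformly bounded, so a constant baseline makes all firing rates positive.

## 4. Tuning widths and the exact criterion

When the independent components are themselves smooth, theorem 1 can be refined. For a nonconstant smooth scalar function $f$, define its width by $w^2=\operatorname{Var}f/\mathcal D(f)$. We first extract a receptive field from $f$, using Maz'ya's truncation method [20].

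**Lemma 4.** *There are a Lipschitz map $h:\mathbb R\to[0,1]$ and a number $0<q\le1/2$ such that $g=h(f)$ satisfies*

$$\mathbb P(g>0)=q,\qquad\mathbb P(g=1)\ge q/8,\qquad\mathcal D(g)\le24q/w^2.$$

*Proof.* Subtract a median from $f$. One of its positive and negative parts, say $u$, is nonzero and satisfies $\mathcal D(u)\le\mathbb Eu^2/w^2$. For $\ell\in\mathbb Z$, put $P_\ell=\mathbb P(u>2^\ell)\le1/2$. The sum $U=\sum_\ell4^\ell P_\ell$ is finite and at least $\mathbb Eu^2/3$.

Call $\ell$ good if $P_{\ell+1}\ge P_\ell/8>0$. We have $\sum_\ell4^\ell P_{\ell+1}=U/4$, and levels that are not good contribute at most $U/8$ to this sum. Hence

$$\sum_{\ell\text{ good}}4^\ell P_\ell\ge U/8\ge\mathbb Eu^2/24.$$

The functions $g_\ell=\min\{1,(2^{-\ell}u-1)_+\}$ satisfy $\sum_\ell4^\ell\mathcal D(g_\ell)=\mathcal D(u)$. Some good level therefore has $\mathcal D(g_\ell)\le24P_\ell/w^2$. ∎

**Theorem 3.** *Let $d\ge5$. The widths of any four-wise independent family of nonconstant smooth functions satisfy $\sum_iw_i^{d-2}\le C$.*

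*Proof.* It suffices to treat finite families. Lemma 4 gives four-wise independent functions $g_i$ and numbers $q_i$. Put $\kappa_i=q_i/w_i^d$. By (2) and lemma 4,

$$cq_i^\beta\le\mathcal D(g_i)\le24\,q_i^\beta\kappa_i^{2/d}.\tag{11}$$

In particular, $\kappa_i\ge c$.

We first bound the cost of pairs. For a set of indices $J$, write $Q=\sum_Jq_i$ and $B=\sum_Jq_i^\beta$. Let $u$ be the nearest-point projection of $(g_i)_{i\in J}$ onto the centered ball of squared radius $2+2Q$. This projection is 1-Lipschitz, so

$$\sum_{i,j}\mathcal D(u_iu_j)\le4(2+2Q)\sum_J\mathcal D(g_i).$$

For $i\ne j$, the product $u_iu_j$ vanishes wherever $g_i$ does. It equals 1 when $g_i=g_j=1$ and $\sum_{l\ne i,j}g_l^2\le2Q$. By three-wise independence and Markov's inequality, this event has probability at least $q_iq_j/128$. Thus (2) gives $\mathcal D(u_iu_j)\ge c(q_iq_j)^\beta$. Summing, and using (11) for the diagonal terms, we obtain

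$$B^2\le C(1+Q)\sum_J\mathcal D(g_i).\tag{12}$$

Call $i$ *sparse* if $q_i\kappa_i\le\delta$, for a small constant $\delta$, and *dense* otherwise.

Let $J$ consist of the sparse indices with $\kappa\le\kappa_i<2\kappa$. Then $Q\le(\delta/\kappa)^{2/d}B$, so (11) and (12) give

$$B\le C\kappa^{2/d}+C\delta^{2/d}B.$$

Fix $\delta$ small enough to absorb the last term. Since $w_i^{d-2}=(q_i/\kappa_i)^\beta$, we get $\sum_Jw_i^{d-2}\le C\kappa^{4/d-1}$. This is summable over dyadic $\kappa\ge c$, because $d>4$.

Now suppose there are $n\ge1$ dense indices with $w<w_i\le2w$ and $q<q_i\le2q$. Density implies $q\ge cw^{d/2}$, and the Poincaré inequality implies $w\le C$. We claim that $n\le Cw^{-d/2}$. This is immediate if $nq<16$, or if $n$ is below the constant of section 2.2.

Otherwise, let $\psi$ consist of these $g_i$, centered and scaled to unit variance. It has the form (4), with the $b_i$ as coordinate vectors. Because $\operatorname{Var}g_i\ge\mathbb P(g_i=1)\,\mathbb P(g_i=0)\ge q_i/16$, we have $\mathcal D(\psi)\le Cn/w^2$ and $\xi_i\le16/q\le n$. Hence $V_n=n$, and (7) gives $n^{2/d}\le C/w$, as claimed.

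For each dyadic $w$, there are $O(1+|\log w|)$ possible dyadic values of $q$. The dense indices therefore contribute at most

$$C\sum_{w\le C,\ w\text{ dyadic}}(1+|\log w|)\,w^{d/2-2},$$

which is finite for $d>4$. ∎

**Corollary 3.1.** *Let $d\ge5$ and $4\le k\le d$. A positive non-increasing sequence $(\lambda_n)$ is the eigenspectrum of a smooth code with $k$-wise independent principal components if and only if $\sum_n\lambda_n^{1-2/d}<\infty$.*

*Proof.* Theorem 2 gives sufficiency. For necessity, let $w_n$ be the width of $v_n$, so that (1) reads $\mathcal D(\phi)=\sum_n\lambda_n/w_n^2$. By Hölder's inequality and theorem 3,

$$\sum_n\lambda_n^\beta\le\Big(\sum_n\frac{\lambda_n}{w_n^2}\Big)^\beta\Big(\sum_nw_n^{d-2}\Big)^{2/d}\le C\,\mathcal D(\phi)^\beta.\qquad∎$$

## References

[1] Stringer, C., Pachitariu, M., Steinmetz, N., Carandini, M. & Harris, K. D. High-dimensional geometry of population responses in visual cortex. *Nature* 571, 361–365 (2019).

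[2] Barlow, H. B. Unsupervised learning. *Neural Computation* 1, 295–311 (1989).

[3] Comon, P. Independent component analysis, a new concept? *Signal Processing* 36, 287–314 (1994).

[4] Bell, A. J. & Sejnowski, T. J. The "independent components" of natural scenes are edge filters. *Vision Research* 37, 3327–3338 (1997).

[5] Schwartz, O. & Simoncelli, E. P. Natural signal statistics and sensory gain control. *Nature Neuroscience* 4, 819–825 (2001).

[6] Pospisil, D. A. & Pillow, J. W. Revisiting the high-dimensional geometry of population responses in the visual cortex. *PNAS* (2025).

[7] Tatsukawa, T. & Teramae, J. The cortical critical power law balances energy and information in an optimal fashion. *PNAS* 122, e2418218122 (2025).

[8] Takhanov, R. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139 (2026).

[9] Rao, C. R. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society* 9, 128–139 (1947).

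[10] Alon, N., Babai, L. & Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 567–583 (1986).

[11] Karloff, H. & Mansour, Y. On construction of k-wise independent random variables. *Combinatorica* 17, 91–107 (1997).

[12] Rudin, W. Trigonometric series with gaps. *Journal of Mathematics and Mechanics* 9, 203–227 (1960).

[13] Holbrook, J. A. R. Stochastic independence and space-filling curves. *American Mathematical Monthly* 88, 426–432 (1981).

[14] Rauch, J. & Taylor, M. Potential and scattering theory on wildly perturbed domains. *Journal of Functional Analysis* 18, 27–59 (1975).

[15] Olshausen, B. A. & Field, D. J. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* 381, 607–609 (1996).

[16] Hebey, E. *Nonlinear Analysis on Manifolds: Sobolev Spaces and Inequalities* (American Mathematical Society, 1999).

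[17] Heinonen, J., Koskela, P., Shanmugalingam, N. & Tyson, J. T. *Sobolev Spaces on Metric Measure Spaces* (Cambridge University Press, 2015).

[18] Lieb, E. H. & Loss, M. *Analysis*, 2nd edn (American Mathematical Society, 2001).

[19] Lieb, E. H. & Thirring, W. E. Bound for the kinetic energy of fermions which proves the stability of matter. *Physical Review Letters* 35, 687–689 (1975).

[20] Maz'ya, V. *Sobolev Spaces*, 2nd edn (Springer, 2011).
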